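# The Cost of a Short Extraction Window in Count-Stratified Regression of Zero-Truncated Recurrent Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Records extracted over a window of length $w$ do not show how many events a subject had earlier. This paper determines the resulting loss of precision in a Cox model with smooth time-varying coefficients and $m$ strata defined by the capped event count, when a complete census supplements the zero-truncated records. For fixed $w$, we find the matrix that governs estimation at an age more than $w$ from both ends of the age range, and give an estimator and a matching lower bound. We then let $w\to0$. With saturated categorical covariates, the asymptotic variance of every coefficient has exact order $w^{-m}$ if the true intensity ignores the history, but only $w^{-d_m}$ for generic true intensities. The integer $d_m$ comes from convolved Fibonacci numbers and grows like $\log m$: it equals 2, 3, 4 and 5 for 3, 6, 12 and 23 strata. A second exponent, given by the Fibonacci numbers themselves, yields a variance lower bound for cumulative intensities.

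*Keywords:* Asymptotic variance; Data extraction window; Fibonacci numbers; Partially known stratification; Time-varying coefficients.

## 1 Introduction

Chen, Hu, Rosychuk and Zeng (2025) analyzed seven years of mental health-related emergency department (MHED) visits by Alberta children. Their model lets the baseline intensity and the covariate effects vary with age and with a stratum determined by past visits. Children without a visit in the window are absent from the records, and census counts replace them, in the spirit of Hu and Lawless (1996). A census cannot supply the visits that preceded the window, so the stratum is only partially known. In their simulations, the estimates improve when the window grows from 7 to 18 years. We ask how precision depends on the window length, and how this dependence changes as strata are added.

Stratification by event count goes back to Prentice, Williams and Peterson (1981). Local estimation of Cox coefficients was developed by Cai and Sun (2003) and, for doubly censored recurrent events, by Hu and Rosychuk (2016). Borgan and Ramlau-Hansen (1985) treated Markov intensities with unknown state-specific exposures, and Detais and Dupuy (2008) treated survival data with missing strata. Hernández-Herrera, Moriña and Navarro (2022) imputed the number of earlier events and assessed their method by simulation. The closest theory is in Chen, Hu and Rosychuk (2025) and Chen et al. (2025), which state asymptotic normality and estimate the variance by resampling. To our knowledge, the order of that variance in the window length has not been determined.

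With known strata, the variance has order $w^{-1}$. With $m$ hidden strata, an event is certain to belong to the last stratum only if $m-1$ observed events precede it. This suggests the order $w^{-m}$, which we show is the worst case. For generic smooth intensities and saturated covariates, however, the exact exponent as $w\to0$ is logarithmic in $m$. The gain comes from the positions of a few events within the window.

Section 2 sets up the model. Section 3 presents the estimator and the three main results, and Section 4 applies them to the MHED design. Section 5 discusses limitations. Proofs are in the appendices.

## 2 Notation and Modeling

Let $N_i(t)$ count the events of subject $i$ up to age $t\in[0,A]$, with $N_i(0)=0$. For a fixed $m\ge2$, put $S_i(t)=\min\{N_i(t-)+1,m\}$. When $S_i(t)=s$ and $Z_i=z$, the intensity is

$$\lambda_s^z(t)=\lambda_{0s}(t)\exp\{\beta_s(t)'z\}=\exp\{\theta_s(t)'z^*\},\tag{1}$$

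where $z^*=(1,z')'\in\mathbb R^q$. Write $\theta=(\theta_1',\dots,\theta_m')'$. The MHED analysis uses $m=2$. The covariates range over a finite set $\mathcal Z$. The design is *saturated* if the vectors $z^*$ form a basis, as for one categorical covariate.

The population consists of $n$ subjects. Subject $i$ has age $L_i$ when the window opens, with $L_i<0$ for those born later, and is observed on $(L_i,L_i+w]\cap(0,A]$. Let $Y_i(t)$ indicate this interval, and let $g_z(l)$ be the joint density of $(L_i,Z_i)$. We assume that the census gives exact counts by birthdate and covariates, so the event-free records can be recovered by subtraction.

Fix a target age $a\in(0,A)$ and a pattern $z$, which we suppress. Read indices above $m$ as $m$, and define

$$p_s(t)=P\{S(t)=s\},\quad f_s=p_s\lambda_s,\quad b_s(t)=e^{-\int_a^t\lambda_s},\quad c_s=\frac{p_s}{b_s},\quad \phi_s=\frac{\lambda_sb_s}{b_{s+1}}.$$

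Let $\Phi(t)$ be the $m\times m$ matrix with $\phi_s(t)$ in position $(s,\min\{s+1,m\})$ and zeros elsewhere. With $\mathbf c$ a row and $\mathbf b$ a column,

$$\dot{\mathbf c}=\mathbf c\Phi,\qquad \dot{\mathbf b}=-\Phi\mathbf b.\tag{2}$$

Summing over the unknown stratum at $l$, the density of exactly the events $t_1<\dots<t_j$ in $(l,r]$ is

$$D=\mathbf c(l)\Phi(t_1)\cdots\Phi(t_j)\mathbf b(r).\tag{3}$$

For a record with an event at $t$, let $D_s$ be (3) with only row $s$ of the factor $\Phi(t)$ retained. Then $\pi_s=D_s/D$ is the conditional probability that this event occurred in stratum $s$. Define

$$\Gamma_w^z(t)=\int_{t-w}^{t}g_z(l)\int\pi\pi'D\,d\omega\,dl,\qquad \Gamma_w(t)=\sum_z\Gamma_w^z(t)\otimes z^*z^{*\prime}.\tag{4}$$

Here $\int d\omega$ sums over the number of other events in $(l,l+w]$ and integrates over their ordered times. We omit the argument when $t=a$. Let $V_1,\dots,V_{mq}$ be the diagonal entries of $\Gamma_w^{-1}$, and let $\bar V$ be the largest.

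## 3 Estimation Procedure and Its Precision

### 3.1 Estimation with a Fixed Window

Let $K_h$ be a kernel with bandwidth $h$. From $\lceil n\sqrt h\,\rceil$ randomly chosen subjects, compute the minimum-distance pilot $\tilde\theta$ of Appendix A. A tilde denotes evaluation at $\tilde\theta$. With the remaining $n_1$ subjects, form

$$U=\frac1{n_1}\sum_i\int K_h(t-a)Y_i(t)\{\tilde\pi_i(t)\,dN_i(t)-\tilde f^{Z_i}(t)\,dt\}\otimes Z_i^*,$$

$$\hat\Gamma=\frac1{n_1}\sum_i\int K_h(t-a)Y_i(t)\,\tilde\pi_i(t)\tilde\pi_i(t)'\otimes Z_i^*Z_i^{*\prime}\,dN_i(t).$$

Set $\hat\theta(a)=\tilde\theta(a)+\hat\Gamma^{-1}U$, using a generalized inverse if needed. This is a split-sample one-step version of the estimating equations of Chen et al. (2025), with the baseline equation also smoothed. The pilot ranges over the class $\Theta$ of $C^2$ functions whose components and first two derivatives are bounded by $M$.

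**Proposition 1.** *Under conditions (I)–(V) of Appendix A, with $w<\min(a,A-a)$ fixed, $\Gamma_w$ is positive definite and the following hold.*

*(i) If $nh\to\infty$ and $nh^5=O(1)$, then*

$$\sqrt{nh}\,\{\hat\theta(a)-\theta(a)-B_n\}\xrightarrow{d}N\Big(0,\ \Gamma_w^{-1}\int K^2\Big),$$

*where the components of $B_n$ are bounded by $Mh^2$. The same holds, centred at $\theta_n(a)$, under any $\theta_n\in\Theta$ converging uniformly to $\theta$.*

*(ii) Let $h_n=(\bar V/n)^{1/5}$. For each coordinate $j$ there is such a sequence $\theta_n$ with the following property. For large $n$, every estimator of that coordinate errs by at least $\kappa\{V_j/(nh_n)\}^{1/2}$ with probability at least $1/4$, under $\theta$ or under $\theta_n$. The constant $\kappa>0$ depends only on $M$.*

Taking $h=h_n$ shows that the best attainable error for $\theta(a)$ has order $(\bar V/n)^{2/5}$, with constants free of $w$. The effect of the window is therefore contained in $\Gamma_w$.

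### 3.2 Precision with a Short Window

A *word* $u=(u_1,\dots,u_j)$ is a finite, possibly empty, sequence of nonnegative integers. Its length is $|u|=j$ and its weight is $\|u\|=\sum_i(2u_i+1)$. A *pair* $\rho=(u,v)$ has weight $\|\rho\|=1+\|u\|+\|v\|$.

The words $u$ and $v$ index the Taylor coefficients of (3) in the event times before and after $a$. The weights reflect two costs. Each event has probability of order $w$, and each power of an event's distance from $a$ multiplies the squared signal by $w^2$.

Words of weight $d\ge1$ correspond to compositions of $d$ into odd parts. Their number is thus the Fibonacci number $F_d$, where $F_1=F_2=1$. The number $R_d$ of pairs of weight at most $d$ satisfies

$$\sum_dR_dx^d=\frac{x}{1-x}\Big(\frac{1-x^2}{1-x-x^2}\Big)^2=x+3x^2+6x^3+12x^4+23x^5+43x^6+\cdots.$$

Put $d_k=\min\{d:R_d\ge k\}$. With $\varphi=(1+\sqrt5)/2$, the double pole gives $R_d\asymp d\varphi^d$, so

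$$d_m=\log_\varphi m-\log_\varphi\log m+O(1).$$

We say that a property holds *generically* if it holds on an open dense set of $\theta\in C^\infty[0,A]$ that contains almost every point of each finite-dimensional linear space including the constants. For example, it then holds for almost every constant $\theta$ and almost every cubic $\theta$. Let $\gamma_1^z\ge\dots\ge\gamma_m^z$ be the eigenvalues of $\Gamma_w^z$.

**Proposition 2.** *Under conditions (I)–(III), fix $a\in(0,A)$ and let $w\to0$. The implied constants may depend on everything except $w$.*

*(i) For every $\theta$, with $k_0=\lceil mq/|\mathcal Z|\rceil$,*

$$w^k\lesssim\gamma_k^z\lesssim w^{d_k}\quad(1\le k\le m),\qquad w^{-d_{k_0}}\lesssim\bar V\lesssim w^{-m}.$$

*(ii) Generically, $\gamma_k^z\asymp w^{d_k}$ for all $k$ and $z$, and $\bar V\lesssim w^{-d_m}$. If the design is saturated, then generically $V_j\asymp w^{-d_m}$ for every $j$.*

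*(iii) If the true functions satisfy $\theta_1=\dots=\theta_m$, then $\gamma_k^z\asymp w^k$. If the design is also saturated, then $V_j\asymp w^{-m}$ for every $j$.*

Case (iii) is the setting of the first simulation scenario of Chen et al. (2025), where strata are fitted to data that have none. In a saturated design, the full exponent applies even to the coefficients for the first event.

### 3.3 Cumulative Intensities

Cumulative intensities must be distinguished from alternatives spread over a fixed age range. Consider the model without covariates, or one pattern of a saturated design. Let $I_w(\eta)$ be the Fisher information per subject, at $\epsilon=0$, in the submodel $\lambda_se^{\epsilon\eta_s}$. Define $e_m$ by

$$F_{e_m}<m\le F_{e_m+1}.$$

**Proposition 3.** *Under conditions (I)–(III), the following hold as $w\to0$.*

*(i) For every $\theta$ and every open interval $J\subset(0,A)$, some nonzero smooth $\eta$ with compact support in $J$ has $I_w(\eta)\lesssim w^{e_m}$.*

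*(ii) For fixed $a\in(0,A)$, generically there is a neighbourhood $J$ of $a$ such that every nonzero smooth $\eta$ with compact support in $J$ has $I_w(\eta)\gtrsim w^{e_m}$. The constant may depend on $\eta$.*

For the $\eta$ in (i), $\int_{t_0}^{t_1}\lambda_s\eta_s\ne0$ for some $s$ and some $t_0,t_1\in J$. By the information bound, any regular estimator of $\int_{t_0}^{t_1}\lambda_s$ has asymptotic variance at least a constant times $w^{-e_m}/n$.

**Table 1.** Exponents of $1/w$ in a saturated design.

| Number of strata $m$ | 2 | 3 | 4 | 6 | 8 | 12 | 20 | 40 |
|---|---|---|---|---|---|---|---|---|
| Coefficient at age $a$, generic ($d_m$) | 2 | 2 | 3 | 3 | 4 | 4 | 5 | 6 |
| Coefficient at age $a$, no history effect | 2 | 3 | 4 | 6 | 8 | 12 | 20 | 40 |
| Lower bound for some cumulative increment ($e_m$) | 2 | 3 | 4 | 5 | 5 | 6 | 7 | 9 |

## 4 Implications for the MHED Design

The MHED model is additive in sex and three regions, so $q=4$, $|\mathcal Z|=6$ and $k_0=\lceil2m/3\rceil$. This design is not saturated, but the bounds of Proposition 2 meet in the following cases.

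- With the two strata actually used, $\bar V\asymp w^{-2}$ for every $\theta$.
- With three strata, generically $\bar V\asymp w^{-2}$ as well.
- With the count capped at five, as in Cook and Lawless (2007), $m=6$ and generically $\bar V\asymp w^{-3}$.

For $m=3$, the condition on each covariate pattern is explicit. Divide column $s$ of the three rows of weight at most two in (6) below by $f_s(a)$. The rows become

$$(1,1,1),\qquad\Big(0,\frac{f_1}{p_2},\frac{f_2+f_3}{p_3}\Big),\qquad(\lambda_2,\lambda_3,\lambda_3).$$

By Lemma 2, $\gamma_3^z\asymp w^2$ if $\lambda_2\ne\lambda_3$ and $f_1/p_2\ne(f_2+f_3)/p_3$ at age $a$. Otherwise $\gamma_3^z\asymp w^3$. The third row comes from a visit made after age $a$, so later visits help to classify earlier ones.

## 5 Conclusion

For saturated designs, we have found the exact order in $w$ of the variance of each time-varying coefficient, for every number of strata. The exponent is logarithmic in $m$ generically and equals $m$ when history has no effect. Since it always exceeds one, person-time $nw$ alone does not measure the information in a short extraction.

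The results have limitations. The limits are taken first in $n$ and then in $w$, so they give no numerical comparison of 7- and 18-year windows. The constants in the generic result deteriorate near models without history dependence. The estimator uses an exact census, although the lower bounds also hold with a coarser one.

Two questions remain open. For unsaturated designs, the generic exponent is only bracketed between $d_{k_0}$ and $d_m$. For cumulative intensities, we have not constructed an estimator that attains $e_m$.

## Appendix A: Conditions and Proof of Proposition 1

I. The $(N_i,Z_i,L_i)$ are independent and identically distributed, follow (1), and have $L_i$ independent of $N_i$ given $Z_i$.

II. The vectors $z^*$, $z\in\mathcal Z$, span $\mathbb R^q$. Each $g_z$ is free of $w$ and is bounded away from zero and infinity on $(-A,A)$.

III. The true $\theta$ belongs to $C^\infty[0,A]$.

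IV. The components of $\theta$ and their first two derivatives are bounded by $M/2$, and the census is exact.

V. The kernel $K$ is a bounded symmetric density on $[-1,1]$.

In this appendix $w$ is fixed, and constants $C$ are uniform over $\Theta$. For a record with $j$ events, (3) is an average of products of bounded positive factors. Hence $C^{-j-1}\le D\le C^{j+1}$.

**The pilot.** Divide $[0,A]$ by a grid $a_i=ia_1$ with $a_1<\min(w/3,a-w)$. For $i\ge1$, $0\le k<m$ and $t\in[a_i,a_{i+1}]$, put

$$\psi_{ik}^z(t)=P\{N(a_i)-N(a_{i-1})=k,\ N(t)=N(a_i)\mid Z=z\}.$$

Estimate this by the proportion $\hat\psi$ among pilot subjects with pattern $z$ whose windows cover $(a_{i-1},a_{i+1}]$. Let $\tilde\theta$ minimize $\|\hat\psi-\tilde\psi\|_\infty$ to within $1/n$ over a countable dense subset of $\Theta$. Define

$$\Delta_r=\max_{s,z}\Big\{|p_s(a_1)-\tilde p_s(a_1)|+\sup_{a_1\le t\le r}\Big|\int_{a_1}^t(\lambda_s-\tilde\lambda_s)\Big|\Big\},\qquad\Delta=\Delta_A.$$

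**Lemma 1.** *Let $\theta,\tilde\theta\in\Theta$.*

*(a) Let $G$ be a function of the stratum at $l\ge a_1$ and the event times in $(l,r]$. Suppose $G$ and its first partial derivatives are bounded by $C^{j+1}$ on records with $j$ events. Then $E_\theta G-E_{\tilde\theta}G=O(\Delta_r)$. This bound persists if one event time is held fixed and its intensity factor is removed from the density.*

*(b) $\Delta\le C\|\psi-\tilde\psi\|_\infty$, and $\sup_{t\ge a_1}|\theta(t)-\tilde\theta(t)|^2\le C\Delta$.*

*Proof.* (a) The density is the product of an initial probability, $j$ intensities and a survival factor. Replace these one at a time. The survival factor changes by $O\{(j+1)\Delta_r\}$. For a difference of intensities at $t_i$, integrate by parts in $t_i$ between its neighbours. This gives $O(C^{j+1}\Delta_r)$ on a region of volume at most $A^{j-1}/(j-1)!$ in the other variables. The bounds are summable in $j$, and fixing one event time does not affect the argument. This proves the claim for $l=a_1$. In particular $p(l)-\tilde p(l)=O(\Delta_l)$ for all $l\ge a_1$, which gives the general case.

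(b) By the Markov property, $\psi_{ik}(t)=\sum_sT_i(k,s)\exp(-\int_{a_i}^t\lambda_s)$, where

$$T_i(k,s)=P\{N(a_i)-N(a_{i-1})=k,\ S(a_i)=s\}.$$

We have $T_i(k,s)=0$ for $s\le k$, and

$$T_i(k,k+1)\ge P\{N(a_{i-1})=0,\ N(a_i)=k\}\ge1/C.$$

Thus $T_i^{-1}$ is bounded. Both $T_1$ and $p(a_1)$ are affine functions of the $\psi_{1k}(a_1)$. For $i\ge2$, part (a) gives $T_i-\tilde T_i=O(\Delta_{a_i})$. Hence

$$\Delta_{a_{i+1}}\le C(\Delta_{a_i}+\|\psi-\tilde\psi\|_\infty),$$

and induction proves the first claim. Each $\lambda_s-\tilde\lambda_s$ is bounded and Lipschitz, with integral at most $2\Delta$ in absolute value over every subinterval of $[a_1,A]$. It is therefore $O(\sqrt\Delta)$ there. Condition (II) transfers this bound to $\theta-\tilde\theta$. ∎

*Positive definiteness.* If $x'\Gamma_w^zx=0$, then $\sum_sx_sD_s=0$ for almost all records. With $j<m$ observed events before $a$, we have $D_s=0$ for $s\le j$ and $D_{j+1}>0$. Taking $j=m-1,\dots,0$ gives $x=0$. Condition (II) then makes $\Gamma_w$ positive definite.

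*Proof of (i).* The Dvoretzky–Kiefer–Wolfowitz inequality and Lemma 1(b) give

$$\Delta=O_P\{(n\sqrt h)^{-1/2}\}=o_P\{(nh)^{-1/2}\}.$$

Condition on the pilot. Since $\int\tilde\pi\tilde D\,d\omega=\tilde f(t)$,

$$EU=\int K_h(t-a)\sum_z\int_{t-w}^t g_z(l)\int(\tilde\pi\otimes z^*)(D-\tilde D)\,d\omega\,dl\,dt.$$

Write $D_s=\lambda_s(t)D_s^\circ$. Then

$$D-\tilde D=\sum_s\tilde D_s\Big\{\frac{\lambda_s(t)}{\tilde\lambda_s(t)}-1\Big\}+\sum_s\lambda_s(t)(D_s^\circ-\tilde D_s^\circ).$$

The second sum contributes $O(\Delta)$ by Lemma 1(a). By Lemma 1(b), the expression in braces is $\{\theta_s(t)-\tilde\theta_s(t)\}'z^*+O(\Delta)$.

For $|t-a|\le h$ we have $\tilde\Gamma_w(t)=\Gamma_w+O(\sqrt\Delta+h)$. Indeed, in each term of (4) the integrand changes by $O(\sqrt\Delta+h)$ and the domain by a volume $O(h)$, with constants summable over the number of events. Therefore

$$EU=\Gamma_w\int K_h(t-a)\{\theta(t)-\tilde\theta(t)\}\,dt+O(\Delta+h\sqrt\Delta).\tag{5}$$

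By the symmetry of $K$, the integral is $\theta(a)-\tilde\theta(a)+B_n$ with $|B_n|_\infty\le Mh^2$. The integral is also $O(\sqrt\Delta)$.

The expected number of pairs of events in $[a-h,a+h]$ is $O(h^2)$. A summand of $U$ thus has covariance $h^{-1}\{\Gamma_w\int K^2+o_P(1)\}$ and third absolute moment $O(h^{-2})$. Lyapunov's theorem gives $\sqrt{nh}(U-EU)\to N(0,\Gamma_w\int K^2)$. The same moment calculation gives

$$\hat\Gamma=\Gamma_w+O_P\{\sqrt\Delta+h+(nh)^{-1/2}\}.$$

Combining this with (5) and $nh^5=O(1)$,

$$\hat\theta(a)-\theta(a)-B_n=\Gamma_w^{-1}(U-EU)+o_P\{(nh)^{-1/2}\}.$$

The error bounds are uniform over $\Theta$, and $\Gamma_w$ is continuous in $\theta$. The conclusion therefore also holds along $\theta_n$.

*Proof of (ii).* We use Le Cam's two-point method. Take a smooth $\zeta$ supported in $[-1,1]$ with $\zeta(0)=1$, and let $h=h_n$. Let $\xi$ be column $j$ of $\Gamma_w^{-1}$ divided by $(V_j\bar V)^{1/2}$. Then $|\xi|_\infty\le1$ and $\xi'\Gamma_w\xi=1/\bar V$. Set

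$$\theta_n(t)=\theta(t)+2\kappa h^2\xi\,\zeta\{(t-a)/h\}.$$

Choose $\kappa=\kappa(M)$ so that $\theta_n\in\Theta$ for large $n$ and $4\kappa^2\int\zeta^2\le1/2$.

For one complete history, the likelihood ratio minus one equals the sum of the log-intensity changes at its events, up to $O(h^3)$ in $L^2$. The observed likelihood ratio is its conditional expectation given the record. Given $k$ observed events, the bounds on $D$ show that the expected number of unobserved events in $[a-h,a+h]$ is at most $C^{k+1}h$. These events also contribute $O(h^3)$ in $L^2$. An observed event at $t$ contributes $2\kappa h^2\zeta\{(t-a)/h\}\,\xi'(\pi\otimes z^*)$. The chi-squared divergence for one subject therefore satisfies

$$n\chi^2=4n\kappa^2h^5\,\xi'\Gamma_w\xi\int\zeta^2+o(1)\le\tfrac12+o(1).$$

The total variation distance between the two samples is at most $\frac12(e^{n\chi^2}-1)^{1/2}$, which is eventually below $1/2$. The two values of coordinate $j$ differ by $2\kappa\{V_j/(nh)\}^{1/2}$, and (ii) follows. ∎

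## Appendix B: Proof of Proposition 2

Fix $z$. For a word $u$, write $\Phi^u=\Phi^{(u_1)}(a)\cdots\Phi^{(u_j)}(a)$, where superscripts in parentheses denote derivatives. For $\rho=(u,v)$, define a row vector $X_\rho$ by

$$X_\rho x=p(a)\,\Phi^u\operatorname{diag}(x)\,\Phi(a)\,\Phi^v\mathbf 1,\qquad x\in\mathbb R^m.\tag{6}$$

Lemma 2 reduces $\Gamma_w^z$ to these rows, and Lemma 3 shows that the lightest rows are independent. Passing from Taylor coefficients to eigenvalue orders through minors follows the analysis of flat kernel matrices by Barthelmé and Usevich (2021).

**Lemma 2.** *Uniformly in $x$, as $w\to0$,*

$$x'\Gamma_w^zx\asymp Q_w(x):=\sum_{\|\rho\|\le m}w^{\|\rho\|}(X_\rho x)^2\gtrsim w^m|x|^2.$$

*Proof.* For $0\le j<m$, the row indexed by $(0^j,\emptyset)$ has weight $j+1$. Its first $j$ entries vanish and the next is positive. These rows form an invertible triangular matrix, which proves the last inequality. Consequently, any fixed pair of weight above $m$ has $w^{\|\rho\|}(X_\rho x)^2=O\{wQ_w(x)\}$.

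Split (4) according to the numbers $j$ and $k$ of events before and after $a$. Records with $j+k\ge m$ contribute $O(w^{m+1}|x|^2)=O\{wQ_w(x)\}$ in total.

For $j+k<m$, write the other event times as $a+wy_i$ and $a+w\bar y_i$, and write $l=a-wy_0$. The Jacobian is $w^{1+j+k}$, the domain becomes a fixed bounded set with nonempty interior, and $g_z/D\asymp1$. Expand the factors of $\sum_sx_sD_s$ about $a$ to order $m$. We obtain

$$w^{(1+j+k)/2}\sum_sx_sD_s=\sum_{\substack{|u|=j,\ |v|=k\\ \|(u,v)\|\le m}}w^{\|(u,v)\|/2}(X_{(u,v)}x)\frac{y^u\bar y^v}{u!\,v!}+O\big(\{wQ_w(x)\}^{1/2}\big).$$

To check the error term, note that by (2) the $i$th derivative of $\mathbf c$ at $a$, for $i\ge1$, is a linear combination of vectors $p(a)\Phi^\alpha$ with $\|\alpha\|\le2i-1$. The analogous statement holds for $\mathbf b$. A term in which either is differentiated is thus a combination of terms of size $O(w^{(\|\rho\|+1)/2}|X_\rho x|)$. Pairs of weight above $m$ and the Taylor remainder are covered by the first paragraph.

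Distinct monomials are linearly independent in $L^2$ of the fixed domain. The squared norm of the displayed polynomial is therefore comparable to the sum of its squared coefficients. Summing over $j$ and $k$ proves the lemma. ∎

Call a finite set $\mathcal I$ of pairs *closed* if, for every $(u,v)\in\mathcal I$, it contains:

- the pair obtained by deleting the first letter of $u$, when $u\ne\emptyset$;
- the pair obtained by deleting the last letter of $v$, and the pair $(0u,\emptyset)$, when $v\ne\emptyset$.

**Lemma 3.** *Let $\mathcal I$ be closed, with $k\le m$ elements. Generically, for every $z$, all $k\times k$ minors of $(X_\rho)_{\rho\in\mathcal I}$ are nonzero. This remains true if one adds to each row $X_{(u,v)}$ finitely many rows $X_{(\bar u,\bar v)}$ with $|\bar v|>|v|$.*

*Proof.* We first specialize the variables so that one permutation dominates the determinant. This is a standard tropical device; see, for example, Draisma (2008).

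*Step 1: specialization.* For constant intensities, $\phi_s^{(i)}(a)=\lambda_s(\lambda_{s+1}-\lambda_s)^i$. After division by $\lambda_s$, entry $s$ of $X_\rho$ is a polynomial in $(\lambda,p)$ that is linear in $p$. Treat $\lambda$ and $p$ as independent variables, and substitute

$$p_s=\epsilon^{\tau^s}\ (s\le m),\qquad\lambda_s=\epsilon^{\tau^s}\ (s<m),\qquad\lambda_m=0,$$

where $\tau$ is a large integer. The entry vanishes unless

$$|u|<s\qquad\text{and}\qquad(v=\emptyset\ \text{ or }\ s+|v|<m).\tag{7}$$

Under (7), as $\epsilon\downarrow0$, it is asymptotic to $\pm\epsilon^{\tau^sH(\rho)}$, where

$$H(u,v)=\tau^{-|u|}+\sum_{i=1}^{|u|}(1+u_i)\tau^{i-1-|u|}+\sum_{i=1}^{|v|}(1+v_i)\tau^i.$$

This Laurent polynomial in $\tau$ determines $(u,v)$. For large $\tau$, the finitely many pairs involved therefore have distinct values of $H$. Moreover, deleting the first letter of $u$ increases $H$, and a longer second word always gives a larger $H$. The additional rows in the statement thus contribute only higher powers of $\epsilon$.

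*Step 2: the dominant permutation.* List $\mathcal I$ in decreasing order of $H$, and let $s_1<\dots<s_k$ be the chosen columns. Suppose $(u,v)$ is in position $i$. By closure, the $|u|$ pairs obtained by shortening $u$ precede it, so $s_i\ge i>|u|$.

If $v\ne\emptyset$, it is followed by the $|v|$ pairs obtained by shortening $v$, and by $(0u,\emptyset)$. Then $s_i\le m-(k-i)\le m-|v|-1$. Every diagonal entry therefore satisfies (7).

By the strict rearrangement inequality, the diagonal uniquely minimizes the total exponent $\sum_i\tau^{s_{\sigma(i)}}H(\rho_i)$ over permutations $\sigma$. Its term cannot cancel, so the minor is a nonzero polynomial in $(\lambda,p)$.

*Step 3: the actual probabilities.* The minor is homogeneous in $p$, so it does not vanish identically on $\sum_sp_s=1$. For distinct constant rates and $s<m$,

$$p_s(a)=\sum_{i\le s}C_{si}(\lambda)e^{-\lambda_ia},\qquad C_{ss}=\prod_{i<s}\frac{\lambda_i}{\lambda_i-\lambda_s}\ne0,$$

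with rational $C_{si}$. This triangular substitution makes the minor a nonzero polynomial in $e^{-\lambda_1a},\dots,e^{-\lambda_{m-1}a}$, with coefficients rational in $\lambda$. These exponentials are algebraically independent over the rational functions of $\lambda$. Hence the minor is nonzero at some positive constant rates. Let $\bar\theta$ have these baselines and $\beta=0$.

*Step 4: genericity.* The minor is continuous on $C^\infty$. It is real analytic on each finite-dimensional linear space of functions $\theta$, because $p$ solves a linear differential equation with analytic parameter dependence. A space containing the constants contains $\bar\theta$, so the zero set has measure zero there. Every $\theta$ lies in such a space, which gives density. Only finitely many minors and patterns are involved. ∎

*Proof of Proposition 2(i).* List the pairs as $\rho_1,\rho_2,\dots$ by increasing weight, breaking ties in favour of an empty second word. Then $\|\rho_k\|=d_k\le k$. Every initial segment is closed, since $\|(0u,\emptyset)\|\le\|(u,v)\|$ for $v\ne\emptyset$.

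On the span of the first $k$ coordinates, the triangular rows give $Q_w(x)\gtrsim w^k|x|^2$. On the common kernel of $X_{\rho_1},\dots,X_{\rho_{k-1}}$, we have $Q_w(x)\lesssim w^{d_k}|x|^2$. The Courant–Fischer theorem gives the eigenvalue bounds, and condition (II) gives $\bar V\lesssim w^{-m}$.

Since $(k_0-1)|\mathcal Z|<mq$, there is a nonzero $\xi\in\mathbb R^{mq}$ such that, for each $z$, the vector $(\xi_s'z^*)_s$ is annihilated by the first $k_0-1$ rows. Then $\xi'\Gamma_w\xi\lesssim w^{d_{k_0}}$, which gives the lower bound on $\bar V$.

*Proof of (ii).* By Lemmas 2 and 3 and the Cauchy–Binet formula, every $k\times k$ principal minor of $\Gamma_w^z$ generically has exact order $w^{d_1+\dots+d_k}$. Their sum is comparable to $\gamma_1^z\cdots\gamma_k^z$, so $\gamma_k^z\asymp w^{d_k}$ and $\bar V\lesssim w^{-d_m}$. By Cramer's rule, each diagonal entry of $(\Gamma_w^z)^{-1}$ has exact order $w^{-d_m}$. In a saturated design,

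$$\Gamma_w^{-1}=\sum_z(\Gamma_w^z)^{-1}\otimes z^\dagger z^{\dagger\prime},\tag{8}$$

where $(z^\dagger)$ is the basis dual to $(z^*)$. This proves (ii).

*Proof of (iii).* Here $\Phi(t)$ is a scalar function times a fixed stochastic matrix. Each $X_{(u,v)}$ is then a multiple of $X_{(0^{|u|},\emptyset)}$, whose weight is no larger. Hence

$$Q_w(x)\asymp\sum_{k=1}^mw^k(Tx)_k^2,\qquad(Tx)_k=E\,x_{\min\{N(a)+k,m\}},$$

where $N(a)$ is Poisson with some mean $\Lambda>0$. Since $T$ is invertible, $\gamma_k^z\asymp w^k$.

Multiplying the series of $e^{\Lambda}$ and $e^{-\Lambda}$ shows that the last column of $T^{-1}$ has entries

$$e^\Lambda\sum_{i\ge m-s}\frac{(-\Lambda)^i}{i!},\qquad s=1,\dots,m.$$

None vanishes, by Lagrange's form of the Taylor remainder. Every diagonal entry of $(\Gamma_w^z)^{-1}$ thus has exact order $w^{-m}$, and (8) completes the proof. ∎

## Appendix C: Proof of Proposition 3

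For a word $\alpha$ of length $j$, put

$$\mu_\alpha(t)=\mathbf c(t)\Phi^{(\alpha_1)}(t)\cdots\Phi^{(\alpha_j)}(t)\mathbf b(t).$$

This does not depend on the base age used to define $\mathbf b$. Taking that age to be $t$ shows that $\mu_\alpha(t)$ is a polynomial in $p(t)$ and the derivatives of $\lambda$ at $t$. Let $\alpha^{+i}$ be $\alpha$ with its $i$th letter raised by one. By (2),

$$\dot\mu_\alpha=\mu_{0\alpha}-\mu_{\alpha0}+\sum_i\mu_{\alpha^{+i}}.\tag{9}$$

Write $\delta$ for differentiation in $\epsilon$ at zero.

**Lemma 4.** *Let $\eta$ be smooth with compact support in $(0,A)$. If $\delta\mu_\alpha\equiv0$ whenever $\|\alpha\|<e$, then $I_w(\eta)\lesssim w^e$. The order is exact if $\delta\mu_\alpha\not\equiv0$ for some word of weight $e$.*

*Proof.* The information is the integral of $g(l)(\delta D)^2/D$ over windows and records. For small $w$, windows with $l<0$ contribute nothing. Records with more than $e$ events contribute $O(w^{e+1})$. For $j\le e$ events at $l+wy_i$, expand (3) about $l$. As in Lemma 2, $i\ge1$ derivatives of $\mathbf b$ add weight at most $2i-1$. Therefore

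$$w^{j/2}\,\delta D=w^{e/2}\sum_{|\alpha|=j,\ \|\alpha\|=e}\delta\mu_\alpha(l)\frac{y^\alpha}{\alpha!}+O(w^{(e+1)/2}),$$

uniformly in $l$. Squaring, integrating and using the independence of the monomials proves both claims. ∎

Write a nonempty word as $\alpha=u\,i\,v$, where $i$ is the last occurrence of its largest letter. Call $\alpha$ *reduced* if $i$ is as small as this description permits, that is,

$$i=\max\{0,\ u_1,\dots,u_{|u|},\ v_1+1,\dots,v_{|v|}+1\}.$$

Reduced words correspond bijectively to pairs $(u,v)$. Lowering $i$ by one maps the nonreduced words of weight $d$ bijectively onto all nonempty words of weight $d-2$. The number of reduced words of weight at most $d$ is therefore $F_d+F_{d-1}=F_{d+1}$.

For a nonreduced $\alpha$, apply (9) to the lowered word and solve for $\mu_\alpha$. Every other word that appears is lighter, or has the same weight and a smaller largest letter, or has the same weight and largest letter with an earlier last occurrence. By induction, $\mu_\alpha$ is a fixed linear combination of the functions $\mu_{\bar\alpha}$ and their derivatives, with $\bar\alpha$ reduced and $\|\bar\alpha\|\le\|\alpha\|$.

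*Proof of (i).* For smooth $y_1,\dots,y_m$ with compact support in $J$, put $y_0=0$ and

$$\eta_s=\frac{\dot y_s/\lambda_s-y_{s-1}+y_s}{p_s}\quad(s<m),\qquad\eta_m=y_m.$$

The linearized forward equation gives $\delta p_s=y_{s-1}-y_s$ for $s<m$, and $\delta p_m=y_{m-1}$. In particular, $y\ne0$ implies $\eta\ne0$. Requiring $\delta\mu_\alpha=0$ for all reduced words of weight below $e_m$ is thus a linear differential system $\mathcal Ly=0$ with smooth coefficients. It has $F_{e_m}<m$ equations, of order at most some $k$.

Such a system has a nonzero compactly supported solution, by a classical counting argument (compare Gromov, 1986, Section 2.3.8). Seek a row operator $\mathcal P=\sum_{i\le\nu}P_i(t)(d/dt)^i$ with $\mathcal P\mathcal L^*=0$, where the star denotes the formal adjoint. This imposes at most $F_{e_m}(\nu+k+1)$ homogeneous linear algebraic equations on $m(\nu+1)$ coefficients. For large $\nu$, there is a smooth nonzero solution on a subinterval where the rank is constant.

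Then $\mathcal L\mathcal P^*=0$, and $y=\mathcal P^*\zeta$ is nonzero for some smooth $\zeta$ with compact support in that subinterval. All $\delta\mu_\alpha$ of weight below $e_m$ now vanish, and Lemma 4 applies.

*Proof of (ii).* By Lemma 4, it suffices to show that $\eta=0$ if $\delta\mu_\alpha\equiv0$ for all $\|\alpha\|\le e_m$. Choose the $m$ lightest reduced words, breaking ties in favour of $v=\emptyset$. Their weights are at most $e_m$. Their pairs form a closed set, because deleting a letter decreases the weight of the reduced word, and replacing $(u,v)$ by $(0u,\emptyset)$ for $v\ne\emptyset$ does not increase it.

If $i$ is the largest letter of $\alpha$, then

$$\delta\mu_\alpha=G_\alpha(t)\eta^{(i)}+\text{terms linear in }\delta p\text{ and lower derivatives of }\eta.$$

Here $G_\alpha(t)$ is the sum of the rows $X_{(\bar u,\bar v)}$, computed at age $t$, over all factorizations $\alpha=\bar u\,i\,\bar v$. The factorization at the last occurrence has the shortest $\bar v$. By Lemma 3, the matrix $G$ with these $m$ rows is generically invertible at $a$, and hence on a neighbourhood $J$.

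Differentiate the $m$ equations to a common order $k\ge1$, using the linearized forward equation to eliminate $\delta\dot p$. Solving for $\eta^{(k)}$ gives a homogeneous linear differential system for $(\eta,\dots,\eta^{(k-1)},\delta p)$ on $J$. All these functions vanish to the left of the support of $\eta$. By uniqueness, $\eta=0$. ∎
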